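\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,linesnumbered,vlined,ruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Retr}{\operatorname{Retr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CN}{\mathrm{CN}}
\newcommand{\Solve}{\mathrm{Solve}}

\begin{document}

\title{Cubic Regularized Newton Steps with Extrapolation\\ over Compact Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cubic regularized Newton's method of Zhang and Zhang finds a second-order $\epsilon$-stationary point of a smooth function on a compact Riemannian submanifold in $\cO(\epsilon^{-3/2})$ iterations. We show that the exponent $3/2$ can be replaced by any $\delta>0$ when the same steps are applied to quadratic perturbations of the objective and combined with extrapolation. The bound also holds for definable objectives that merely have a Lipschitz Hessian. For subanalytic objectives, a second method needs only $\cO(\log\log(1/\epsilon))$ iterations from any starting point, however degenerate the stationary points are. This order is optimal. Both methods are randomized and use no derivative beyond the second.
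\end{abstract}

\noindent{\bf Keywords:} Riemannian optimization, cubic regularization, extrapolation, degenerate stationary points, o-minimal structures, iteration complexity.

\section{Introduction}

Principal component analysis, its sparse variants and low-rank semidefinite programming all lead to problems of the form
\begin{equation}
\min f(x),\quad\text{subject to } x\in\cM,
\end{equation}
where $\cM$ is a compact $d$-dimensional submanifold of $\R^n$. Spheres, Stiefel manifolds and their products are typical. The usual goal is a \emph{second-order $\epsilon$-stationary point}, that is, a point with
\begin{equation}
\|\grad f(x)\|\le\epsilon,\qquad \Hess f(x)\succeq-\sqrt\epsilon\,I .
\end{equation}

Zhang and Zhang \cite{ZZ} carried cubic regularization \cite{NP} over to this setting and proved that $\cO(\epsilon^{-3/2})$ iterations suffice; see also \cite{ABBC}. Gutman and Lobo \cite{GL} obtained $\cO(\epsilon^{-(p+1)/p})$ on manifolds with derivatives of order $p$. In Euclidean space, He and Zhang \cite{HZ} reached $\widetilde\cO(\epsilon^{-4/3})$ with gradients and Hessians when the third derivative is Lipschitz as well. Smaller exponents are available in fixed dimension. On the cube $[0,1]^d$, trapping methods find a first-order $\epsilon$-KKT point with $\widetilde\cO(\epsilon^{-(d-1)/(p+1)})$ queries when the $p$th derivative is Lipschitz \cite{ZSS}. They work with polynomial models of high degree on separating hyperplanes. If only the Hessian is Lipschitz, the query complexity on the cube is polynomial in $1/\epsilon$ for every $d\ge2$ \cite{Det,Ran}.

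Cubic regularization itself converges superlinearly near nondegenerate minimizers \cite{ZZ}, and more generally under the Polyak--\L ojasiewicz condition \cite{RB}. Under a general \L ojasiewicz inequality its rate is only sublinear \cite{ZZ,ZWL}. Adaptive stepsizes give gradient descent a nearly linear local rate under fourth-order growth \cite{DDJ}. Other remedies for degeneracy need more than Hessians. Deflation \cite{LVZ} uses higher derivatives at an isolated solution. For analytic $f$, the \L ojasiewicz inequality makes a method of sufficiently high order $p$ superlinear, but $p$ depends on $f$. Real algebraic algorithms \cite{Ren} need explicit polynomial data.

In this paper the only optimization subproblem involving $f$ is the cubic one of \cite{ZZ}. We add interpolation in one variable and projection onto $\cM$, and prove the following.
\begin{itemize}
\item For every smooth $f$ and every $\delta>0$, $\cO(\epsilon^{-\delta})$ iterations suffice (Theorem~\ref{thm:main}). The same holds uniformly over any definable family of objectives with uniformly bounded derivatives up to order two and uniformly Lipschitz Hessians.
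\item A second method keeps the $\cO(\epsilon^{-3/2})$ guarantee under the hypotheses of \cite{ZZ}. If the data are subanalytic, for example analytic or semialgebraic, it needs only $\cO(\log\log(1/\epsilon))$ iterations. Its output then has $\Hess f\succeq-\epsilon I$ and lies within $\epsilon$ of an exact second-order stationary point (Theorem~\ref{thm:fast}).
\item No randomized second-order method improves on the order $\log\log(1/\epsilon)$, even for entire functions (Theorem~\ref{thm:lower}).
\end{itemize}
If one counts only oracle calls, the smooth case is comparable with what trapping gives on a cube; the new point there is that cubic steps suffice. Definable and subanalytic objectives need not have a third derivative, and for these classes we know of no earlier subpolynomial bound, even on oracle calls. There is a price. The constant in Theorem~\ref{thm:main} grows very quickly with $n$, the additive constant in Theorem~\ref{thm:fast} depends on the instance, and arithmetic is assumed exact.

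Several ideas are borrowed. Predictor--corrector path following with a generic perturbation is classical \cite{AG}. Interpolation in a fractional power of the path parameter is the power series endgame of Morgan, Sommese and Wampler \cite{MSW}, the closest precursor of Theorem~\ref{thm:fast}. Recursion along curves of partial critical points appears in roadmap algorithms \cite{Can} and in \cite{DGSZ}. Our counting estimates are versions of Yomdin's quantitative Sard and Morse theorems and of his parametrization argument \cite{Yom,YC}. The lower bound follows an idea of \cite{BWW}.

\textbf{Organization.} Section~\ref{sec:basics} collects the tools, whose proofs are in the appendices. Section~\ref{sec:algo} contains the algorithms and the complexity bounds. Section~\ref{sec:stiefel} treats Stiefel manifolds, and Section~\ref{sec:end} concludes.

\textbf{Notations.} We write $\pi_j$ for the $j$th coordinate function on $\R^n$, and $\Pi(w)$ for a point of $\cM$ nearest to $w$. Thus $\|\Pi(w)-x\|\le2\|w-x\|$ for all $x\in\cM$. Ties are broken by a fixed measurable rule. The positive constants $c,C$ may change from line to line.

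\section{Riemannian Optimization and Definable Functions}\label{sec:basics}

Throughout, $\cM$ is a compact $C^\infty$ submanifold without boundary, of dimension $d\ge1$, with a smooth retraction $\Retr$. After rescaling, $\cM$ lies in the unit ball. A function $F$ is \emph{$L$-regular} if it is $C^2$ near the convex hull of $\cM$ and if $|F|$, $\|\nabla F\|$, $\|\nabla^2F\|$ and the Lipschitz constant of $\nabla^2F$ are at most $L$ on that hull. Then $\grad F$ and the least eigenvalue of $\Hess F$ are Lipschitz on $\cM$.

\subsection{The Cubic Step}

Given $\sigma>0$, the step of \cite{ZZ} is $\CN_F(x)=\Retr(x,\xi)$, where $\xi$ minimizes
\[
\langle\grad F(x),\xi\rangle+\tfrac12\langle\Hess F(x)[\xi],\xi\rangle+\tfrac\sigma6\|\xi\|^3
\]
over $\cT_x\cM$. Its $k$-fold iterate is $\CN_F^k$. An \emph{iteration} means either one cubic step or one evaluation at a projected point. The next lemma restates the estimates behind the main theorem of \cite{ZZ}.

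\begin{lemma}[Step Estimates]\label{lem:step}
For every $L$ there is $\sigma_0(L)$, and for every $\sigma\ge\sigma_0(L)$ there is $C_1\ge1$, such that for all $L$-regular $F$ and all $x\in\cM$ the point $x^+=\CN_F(x)$ satisfies
\begin{gather*}
F(x^+)\le F(x)-\|\xi\|^3,\qquad \|x^+-x\|\le C_1\|\xi\|,\\
\|\grad F(x^+)\|\le C_1\|\xi\|^2,\qquad \Hess F(x^+)\succeq-C_1\|\xi\|I .
\end{gather*}
If $\Hess F(x)\succeq\eta I$ with $\eta>0$, then $\|\xi\|\le\|\grad F(x)\|/\eta$.
\end{lemma}

\subsection{Charts and the Morse Margin}

By compactness there is $h_0\le1/3$ such that every $z\in\cM$ has a \emph{graph chart}
\begin{equation}\label{eq:chart}
\varphi(u)=z+u+\psi(u),\qquad u\in\cT_z\cM\cong\R^d,\quad\|u\|<3h_0,\quad\psi(u)\perp\cT_z\cM,
\end{equation}
with $\varphi(0)=z$. It is $2$-Lipschitz and covers all points of $\cM$ at distance less than $3h_0$ from $z$. Its inverse is $1$-Lipschitz, and its derivatives of each order are bounded uniformly in $z$. For $h\le h_0$, the manifold is covered by $\cO(h^{-d})$ sets $\varphi(\{\|u\|\le h\})$.

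The \emph{margin} $\mu_F(x)$ is the larger of $\|\grad F(x)\|$ and the least singular value of $\Hess F(x)$. We use the same notation for functions on $\R^d$. If $J$ is the Jacobian of $\varphi$, then
\[
\nabla(F\circ\varphi)=J^\top\grad F,\qquad
\nabla^2(F\circ\varphi)=J^\top(\Hess F)J+\cO(\|\grad F\|).
\]
Hence $\mu_F(\varphi(u))$ and $\mu_{F\circ\varphi}(u)$ agree up to a factor that depends only on $\cM$.

\subsection{Definable Families}

\emph{Definable} refers to a fixed o-minimal structure on the real field \cite{vdD,DM}. Examples are the semialgebraic sets, the globally subanalytic sets (which include all compact subanalytic sets), and the structure that these generate together with the exponential function. A \emph{definable family} is the family of fibers of one definable set. Graph charts of a definable manifold are definable.

We use three standard facts. Part (b) follows from smooth cell decomposition and uniform finiteness.

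\begin{proposition}[\cite{vdD86,vdD,DM}]\label{prop:tame}
\leavevmode
\begin{enumerate}
\item[(a)] A definable family of nonempty sets has a definable selection.
\item[(b)] Consider a definable family of sets $X\subset\R\times\R^k$, $k\ge0$, with finite fibers over $\R$, and let $N\ge0$. There is $B$ such that each $X$ admits a set $V\subset\R$, $|V|\le B$, with the following property. Over each component of $\R\setminus V$, the set $X$ is the union of at most $B$ graphs of definable $C^{N+1}$ maps, called branches. Each derivative of order $1,\dots,N+1$ of each coordinate of a branch is positive, negative or identically zero.
\item[(c)] A bounded globally subanalytic curve on $(0,\lambda_0)$ equals $\Gamma(\lambda^{1/q})$ for small $\lambda$, where $q$ is a positive integer and $\Gamma$ is analytic near $0$. We call the least such $q$ its index.
\end{enumerate}
\end{proposition}

A coordinate $g$ of a branch with $|g|\le1$ has total variation at most $2$. It also satisfies
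\begin{equation}\label{eq:deriv}
|g^{(i)}(s)|\le C\dist(s,V)^{-i},\qquad i\le N,
\end{equation}
where $C$ depends only on $N$. Indeed, $g^{(i)}$ has constant sign and is monotone. So $|g^{(i)}|\ge|g^{(i)}(s)|$ on an interval of length $\dist(s,V)/2$ on one side of $s$. Integrating over this interval gives \eqref{eq:deriv} by induction on $i$.

\begin{lemma}[Quantitative Sard and Morse Estimates]\label{lem:sard}
Consider a definable family of $C^2$ functions $\phi$, each on an open ball $U$ contained in the unit ball of $\R^d$. There is $B$ such that, for every member and all $\eta,\lambda>0$:
\begin{enumerate}
\item[(a)] the set $\phi(\{\|\nabla\phi\|\le\eta\})$ is covered by $B$ intervals of length $B\eta$;
\item[(b)] the set of $b\in[-1,1]^d$ with $\inf_U\mu_{\phi+\lambda\langle b,\cdot\rangle}<\eta$ has volume at most $B\eta/\lambda$.
\end{enumerate}
\end{lemma}

\subsection{Tracking a Branch}

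The last tool says that a few cubic steps sample a curve of critical points very accurately. The curve may belong to a nearby model $\phi_s$ of the objective $G_s$.

\begin{lemma}[Tracking]\label{lem:track}
Given $L$, $\Lambda$ and $\sigma\ge\sigma_0(L)$, there is $C_2$ with the following property. Let $\varphi$ be a graph chart, $h\le h_0$, $U=\{\|u\|<2h\}$, and let $\mathcal I$ be an interval. For $s\in\mathcal I$ let $G_s$ be $L$-regular, and let $\phi_s:U\to\R$ have a $\Lambda$-Lipschitz Hessian. Suppose that:
\begin{enumerate}
\item[(i)] $\|G_s-G_{s'}\|_{C^2(\cM)}\le\Lambda|s-s'|$ and $\|\phi_s-G_s\circ\varphi\|_{C^2(U)}\le\omega$;
\item[(ii)] $\mu_{\phi_s}\ge\eta$ on $U$, and the critical points of $\phi_s$ form finitely many continuous branches $\mathcal I\to U$;
\item[(iii)] $y=\varphi(u)$, with $\|u\|\le h$, is second-order $\theta$-stationary for $G_t$, where $t\in\mathcal I$;
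\item[(iv)] $\omega\le\theta$, $\eta\le h$ and $\beta:=C_2\theta/\eta^2\le1/2$.
\end{enumerate}
Then there is one branch $\gamma$ such that, for all $s\in\mathcal I$ with $|s-t|\le\theta$ and all $k\ge0$,
\[
\|\CN^k_{G_s}(y)-\varphi(\gamma(s))\|\le C_2\big(\eta\beta^{2^k}+\omega/\eta\big).
\]
\end{lemma}

\section{Cubic Regularization with Extrapolation}\label{sec:algo}

\subsection{A Recursive Algorithm and Its Convergence}

Cubic steps are slow in long, curved and nearly flat valleys. Algorithm~\ref{alg:one} ties one coordinate to a parameter $s$ by a quadratic penalty, and minimizes the penalized function recursively. As $s$ varies, the minimizer traces a curve along the valley. The algorithm samples this curve and searches along its extrapolation. Once every coordinate is penalized, the Hessian is positive definite and the recursion stops. The parameters $K$, $\sigma$ and $m$ are the same in all calls.

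\medskip
\begin{algorithm2e}[H]
\caption{$\Solve(j,F,x,\epsilon)$}\label{alg:one}
If $j=n+1$, repeat $x\leftarrow\CN_F(x)$ until $x$ is second-order $\epsilon$-stationary for $F$, and return $x$.\\
Draw $a$ uniformly from the unit ball of $\R^n$. Put $E=F+\epsilon^2\langle a,\cdot\rangle$ and $G_s=E+\frac K2(\pi_j-s)^2$.\\
Put $\theta=\epsilon^{18}$, $N=4m$ and $k=\lceil\log_2(20N)\rceil$.\\
\Repeat{$x$ is second-order $\epsilon$-stationary for $F$}{
Put $t=\pi_j(x)$ and $y=\Solve(j+1,G_t,x,\theta)$.\\
Let $P$ be the polynomial curve of degree less than $N$ with $P(t_i)=\CN^k_{G_{t_i}}(y)$ at $t_i=t+i\theta/N$, $0\le i<N$.\\
Let $w$ minimize $E$ among $y$ and the points $\Pi(P(t\pm\tau))$, where $\tau$ runs over the powers of two in $[\theta,1]$.\\
Update $x\leftarrow\CN_E(w)$.
}
Return $x$.
\end{algorithm2e}
\medskip

\begin{theorem}\label{thm:main}
Let $0<\delta\le1$, $m=\lceil2\cdot18^n/\delta\rceil$ and $p=md(80m+8)+2$. Let $\mathcal F$ be a set of $L$-regular functions that satisfies one of the following conditions.
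\begin{enumerate}
\item[(S)] Its members are $C^p$, with derivatives up to order $p$ uniformly bounded on $\cM$.
\item[(D)] $\cM$ is definable, and the restrictions of its members to $\cM$ belong to a definable family.
\end{enumerate}
Choose $K$, and then $\sigma$, large enough in terms of $\cM$, $\Retr$ and $L$. Then there is $\epsilon_0>0$ such that, for all $f\in\mathcal F$, $x_0\in\cM$ and $\epsilon\le\epsilon_0$, the call $\Solve(1,f,x_0,\epsilon)$ returns a second-order $\epsilon$-stationary point of $f$. With probability at least $1-n\epsilon^{3/2}$, it uses at most $\epsilon^{-\delta}$ iterations in total.
\end{theorem}

A single $C^\infty$ function satisfies (S) for every $\delta$. Alternating iterations with the method of \cite{ZZ} gives $\cO(\epsilon^{-3/2})$ iterations always, and hence $\cO(\epsilon^{-\delta})$ in expectation.

\begin{proof}
In Steps 1--4, $\epsilon$ is the tolerance of the call under consideration. It is at most $\epsilon_0$, which we take sufficiently small. No constant depends on $f$, on $\epsilon$ or on the call.

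Every objective that occurs is the sum of $f$, a linear function of norm at most $1$, and penalties $\frac K2(\pi_i-s_i)^2$ with distinct $i$ and $|s_i|\le2$. It is therefore $L'$-regular for $L'=L+1+5nK$. We take $\sigma\ge\sigma_0(L')$.

\textbf{[Step 1.]} \emph{Each call terminates, and increases $F$ by at most $\epsilon$.}

For $j=n+1$ this follows from Lemma~\ref{lem:step}. Assume it for $j+1$. Call one pass through the loop a \emph{round}. Let $x_\ell$ be the point at the start of round $\ell$, let $w_\ell$ be its point $w$, and let $v_\ell$ be its value $G_t(y)$. Since $E\le G_t$, with equality at $x_\ell$,
\[
E(w_\ell)\le v_\ell\le E(x_\ell)+\theta .
\]
If the round is not the last, its final step has $\|\xi\|\ge c\sqrt\epsilon$, by Lemma~\ref{lem:step} and because $E-F$ has derivatives of size $\cO(\epsilon^2)$. Hence $E(x_{\ell+1})\le E(w_\ell)-2\epsilon^2$, and
\begin{equation}\label{eq:descent}
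E(x_{\ell+1})\le E(x_\ell)-\epsilon^2,\qquad v_{\ell+1}\le E(w_\ell)-\epsilon^2\le v_\ell-\epsilon^2 .
\end{equation}
So the loop ends, at a second-order $\epsilon$-stationary point of $F$. The increase of $F$ is at most $\theta+2\epsilon^2\le\epsilon$.

\textbf{[Step 2.]} \emph{A call with $j=n+1$ takes $\cO(\log(1/\epsilon))$ iterations.}

By \eqref{eq:descent}, the initial objective value of a call exceeds that of its parent by at most the square of the parent's tolerance. So all iterates of the present call have $F(x)\le L+1$. Here the penalties add up to $\frac K2\|x-\bar s\|^2$ for some $\bar s\in\R^n$, whence $K\|x-\bar s\|^2\le4(L+1)$. The Riemannian Hessian of $\frac12\|\cdot-\bar s\|^2$ is $I+\cO(\|x-\bar s\|)$. With $C$ depending only on $\cM$, we obtain
\[
\Hess F(x)\succeq\big(K-C\sqrt{K(L+1)}-C(L+1)\big)I\succeq I
\]
for large $K$. By Lemma~\ref{lem:step}, consecutive steps then satisfy $\|\xi^+\|\le C_1\|\xi\|^2$. Only $\cO(1)$ steps can be longer than $1/(2C_1)$, and the claim follows.

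\textbf{[Step 3.]} \emph{Definable models.}

Fix a call with $j\le n$. Put $h=\epsilon^{1/(md)}$ in case (S) and $h=h_0$ in case (D). Cover $\cM$ by $\cO(\epsilon^{-1/m})$ sets $\varphi(\{\|u\|\le h\})$, using a fixed cover in case (D). In each chart define $\phi_s$ on $U=\{\|u\|<2h\}$, for $|s|\le2$, as follows. In case (D) it is $G_s\circ\varphi$. In case (S) it is the Taylor polynomial of $G_s\circ\varphi$ at $0$ of degree $p-1$. In both cases
\[
\|\phi_s-G_s\circ\varphi\|_{C^2(U)}\le\omega:=C\epsilon^{20N+8},
\]
and the Hessians of the $\phi_s$ are uniformly Lipschitz. The functions $(s,u)\mapsto\phi_s(u)$ belong to one definable family, independent of $f$, of $\epsilon$ and of the call. In case (S) this is a family of polynomials of bounded degree on balls.

Put $\eta=\epsilon^8$ and $Z=\{s\in[-2,2]:\inf_U\mu_{\phi_s}<\eta\}$. Let $b$ be the component of $a$ tangent to $\cM$ at the center of the chart. By \eqref{eq:chart}, $b$ enters $\phi_s$ only through $\epsilon^2\langle b,u\rangle$ and an additive constant. Lemma~\ref{lem:sard}(b) and Fubini's theorem give $\Pr[s\in Z]\le C\epsilon^6$ for each $s$. By Markov's inequality, $Z$ has measure greater than $\epsilon^3$ with probability at most $C\epsilon^3$.

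Say that the call is \emph{good} if $Z$ has measure at most $\epsilon^3$ in every chart. This is decided when $a$ is drawn. Conditionally on the past, it fails with probability at most $C\epsilon^{3-1/m}\le\epsilon^2$.

\textbf{[Step 4.]} \emph{A good call has at most $\epsilon^{-3/m}$ rounds.}

Fix a chart. We count the rounds in which $y=\varphi(u)$ with $\|u\|\le h$. Apply Proposition~\ref{prop:tame}(b) to
\[
X=\{(s,u',\phi_s(u')):\ s\in[-2,2]\setminus Z,\ u'\in U,\ \nabla\phi_s(u')=0\}.
\]
Its fibers are discrete and definable, hence finite. Add $\pm2$ and the boundary points of $Z$ to $V$, and discard points outside $[-2,2]$. We still have $|V|\le C$. Put $\rho=\dist(t,V)\le2$.

Suppose first that $\rho\le\epsilon^3$, and let $s\in V$ be nearest to $t$. Then $\|\nabla\phi_s(u)\|\le C\epsilon^3$ and $|v_\ell-\phi_s(u)|\le C\epsilon^3$. By Lemma~\ref{lem:sard}(a), $v_\ell$ lies in one of $\cO(1)$ fixed intervals of length $C\epsilon^3<\epsilon^2$. By \eqref{eq:descent}, there are $\cO(1)$ such rounds.

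Suppose next that $\rho>\epsilon^3$. The component $\mathcal I$ of $\R\setminus V$ that contains $t$ is too long to lie in $Z$, so it is disjoint from $Z$. Lemma~\ref{lem:track} applies with $\beta=C_2\epsilon^2\le\epsilon$ and yields a branch $\gamma$. We assign the round to this branch. The value $\nu(s)=\phi_s(\gamma(s))$ is monotone on $\mathcal I$, and the lemma gives
\begin{equation}\label{eq:nodes}
|v_\ell-\nu(t)|\le C\epsilon^4,\qquad \|P(t_i)-\varphi(\gamma(t_i))\|\le C\epsilon^{20N}.
\end{equation}

Put $r=\epsilon^{1/m}$ and choose a power of two $\tau\in(r\rho/2,r\rho]$. It lies in $[\theta,1]$. Let $t'=t\pm\tau$, in a direction in which $\nu$ does not increase. By \eqref{eq:deriv} and the chain rule, the $N$th derivative of $\varphi\circ\gamma$ is at most $C\rho^{-N}$ on $[t-\tau,t+\tau]$. With exact data, the interpolation error at $t'$ would thus be at most $C(\tau/\rho)^N\le C\epsilon^4$. The Lagrange basis polynomials at $t'$ are at most $(2N/\theta)^N=C\epsilon^{-18N}$, so the data errors in \eqref{eq:nodes} add at most $C\epsilon^{2N}$. Hence $\Pi(P(t'))$ is within $C\epsilon^4$ of $\varphi(\gamma(t'))$, and
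\[
E(w_\ell)\le G_{t'}\big(\Pi(P(t'))\big)\le\nu(t')+C\epsilon^4 .
\]

Let a later round, with parameter $t''$, be assigned to the same branch. By \eqref{eq:descent} and \eqref{eq:nodes},
\[
\nu(t'')\le\nu(t')-\epsilon^2+C\epsilon^4<\nu(t'),
\]
so $t''$ lies beyond $t'$. The segments from $t$ to $t'$ of the rounds assigned to one branch are therefore disjoint. The integral of $1/\dist(s,V)$ over each segment is at least $r/4$. All segments lie in $\{s\in\mathcal I:\dist(s,V)\ge\epsilon^3/2\}$, where the integral is $\cO(\log(1/\epsilon))$. So a branch receives $\cO(\epsilon^{-1/m}\log(1/\epsilon))$ rounds. There are $\cO(1)$ branches in each of $\cO(\epsilon^{-1/m})$ charts, which proves the claim.

\textbf{[Step 5.]} \emph{The total count.}

Let $\epsilon$ again be the original tolerance. Calls at level $j$ have tolerance $\epsilon_j=\epsilon^{18^{j-1}}$. Up to and including the first call that is not good, each level has at most
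\[
\prod_{j=1}^n\epsilon_j^{-3/m}\le\epsilon^{-18^n/m}\le\epsilon^{-\delta/2}
\]
calls. So some call fails to be good with probability at most $n\epsilon^{2-\delta/2}\le n\epsilon^{3/2}$. Apart from its recursive call, a round takes $\cO(\log(1/\epsilon))$ iterations. If all calls are good, the total is $\cO(\epsilon^{-\delta/2}\log(1/\epsilon))$, which is at most $\epsilon^{-\delta}$.
\end{proof}

\subsection{Speeding Up Convergence for Subanalytic Functions}

For subanalytic data we can do much better, and without recursion. Let $F_\lambda=f+\lambda\langle a,\cdot\rangle$. The critical points of $F_\lambda$ are analytic functions of $\lambda^{1/q}$ for some unknown $q$. Algorithm~\ref{alg:two} searches for $q$ and tries to extrapolate from $\lambda$ to $\lambda^2$.

\medskip
\begin{algorithm2e}[H]
\caption{Cubic Regularization with a Vanishing Tilt}\label{alg:two}
{\it Input:} $x\in\cM$, a vector $a$ drawn uniformly from the unit ball, and $\sigma\ge\sigma_0(L+2)$. Put $\lambda=1/2$.\\
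\For{each stage}{
\For{$m=1,2,4,\dots$ with $m\le\log_2(1/\lambda)$}{
Put $k=7+\log_2m$. For $0\le i<6m$, put $\lambda_i=\lambda+i\lambda^3$ and $y_i=\CN^k_{F_{\lambda_i}}(x)$.\\
\For{$l=1,\dots,m$}{
Let $P$ be the polynomial curve of degree less than $6m$ with $P(\lambda_i^{1/l})=y_i$. Put $w=\Pi(P(\lambda^{2/l}))$.\\
If $w$ is second-order $\lambda^5$-stationary for $F_{\lambda^2}$, set $(x,\lambda)\leftarrow(w,\lambda^2)$, output $x$ and begin the next stage.
}}
Set $\lambda\leftarrow\lambda/2$ and take $\lceil\lambda^{-3/2}\rceil$ cubic steps on $F_\lambda$ from $x$. Replace $x$ by the endpoint of the step with least $\|\xi\|$, and output it.
}
\end{algorithm2e}
\medskip

\begin{theorem}\label{thm:fast}
Let $f$ be $L$-regular and $0<\epsilon\le1/4$.
\begin{enumerate}
\item[(a)] For every $a$, Algorithm~\ref{alg:two} outputs a second-order $\epsilon$-stationary point of $f$ within $\cO(\epsilon^{-3/2})$ iterations.
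\item[(b)] Suppose that $\cM$ and the graph of $f|_\cM$ are subanalytic. For almost every $a$ there are $C_*$ and an integer $q\ge1$, independent of $\epsilon$ and of the starting point, such that within
\[
C_*+200\,q\log_2(2q)\,\log_2\log_2(1/\epsilon)
\]
iterations the algorithm outputs a point $x$ with
\[
\|\grad f(x)\|\le\epsilon,\qquad\Hess f(x)\succeq-\epsilon I,\qquad\|x-x^*\|\le\epsilon ,
\]
where $x^*\in\cM$ satisfies $\grad f(x^*)=0$ and $\Hess f(x^*)\succeq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In the last line of the algorithm, the selected step has $\|\xi\|^3\le(2L+2)\lambda^{3/2}$. By Lemma~\ref{lem:step} and the acceptance test, every output with parameter $\lambda$ is second-order $C\lambda$-stationary for $f$. A stage that starts at $\lambda$ costs $\cO(\lambda^{-3/2})$ iterations and at least halves $\lambda$. Summing a geometric series proves (a).

(b) Fix finitely many graph charts whose sets $\varphi(\{\|u\|\le h_0\})$ cover $\cM$, and let $U=\{\|u\|<2h_0\}$. Say that $x$ is \emph{$\lambda$-certified} if it is second-order $\lambda^{5/2}$-stationary for $F_\lambda$.

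\textbf{[Step 1.]} \emph{For almost every $a$, the margin of $F_\lambda$ is at least $c\lambda$ for all small $\lambda$.}

Let $\kappa(a,\lambda)$ be the infimum of $\mu_{F_\lambda\circ\varphi}/\lambda$ over $U$ and over the charts. As in the previous proof, Lemma~\ref{lem:sard}(b) gives $\Pr[\kappa(a,\lambda)<\alpha]\le C\alpha$ for all $\alpha,\lambda>0$. For fixed $a$, the function $\kappa(a,\cdot)$ is definable and hence monotone near $0$. So it has a limit $\kappa(a)\in[0,\infty]$. Fatou's lemma gives $\Pr[\kappa(a)<\alpha]\le C\alpha$, and thus $\kappa(a)>0$ almost surely. Fix such an $a$. From now on, constants may depend on $f$ and $a$.

By Proposition~\ref{prop:tame}(b), the critical points of $F_\lambda\circ\varphi$ form finitely many continuous branches $\gamma$ over some interval $(0,\lambda_0)$. Let $q$ be the largest index of the curves $\varphi\circ\gamma$.

\textbf{[Step 2.]} \emph{Every output with small parameter $\lambda$ is $\lambda$-certified.}

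This is clear for an accepted $w$. Consider a run of cubic steps on $F_\lambda$, and let $r\le1$. A step with $r<\|\xi\|\le2r$ ends where the gradient is at most $4C_1r^2$. By Lemma~\ref{lem:sard}(a), the values of $F_\lambda$ at such endpoints lie in $\cO(1)$ intervals of length $\cO(r^2)$, uniformly in $\lambda$. These values are more than $r^3$ apart, so there are $\cO(1/r)$ such steps. Only $\cO(1)$ steps have $\|\xi\|>1$. Summing over dyadic ranges, $\cO(1/r)$ steps have $\|\xi\|>r$. The shortest of $\lceil\lambda^{-3/2}\rceil$ steps therefore has $\|\xi\|\le C\lambda^{3/2}$. Its endpoint is second-order $C\lambda^3$-stationary, hence certified.

\textbf{[Step 3.]} \emph{If $\lambda$ is small and $x$ is $\lambda$-certified, some $w$ is accepted with $m<2q$.}

Apply Lemma~\ref{lem:track} with $G_s=F_s$, $\mathcal I=[\lambda,2\lambda]$, $t=\lambda$, $\eta=c\lambda$, $\theta=\lambda^{5/2}$ and $\omega=0$. Here $\beta\le C\lambda^{1/2}\le\lambda^{1/4}$. Write the resulting branch as $\varphi(\gamma(s))=\Gamma(s^{1/l})$, where $l\le q$ is its index. Taking $k=0$ in the lemma gives
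\begin{equation}\label{eq:near}
\|x-\Gamma(\lambda^{1/l})\|\le C\lambda^{3/2}.
\end{equation}
So the eigenvalues of $\Hess F_\lambda$ at $\Gamma(\lambda^{1/l})$ are at least $-C\lambda^{5/4}$. By Step 1 they are at least $c\lambda$ in absolute value, so they are positive. The Hessian is nonsingular along the whole branch, and is therefore positive definite along it.

Let $m<2q$ be the least power of two with $m\ge l$, and suppose that the algorithm reaches the pair $(m,l)$. Put $s_i=\lambda_i^{1/l}$ and $s'=\lambda^{2/l}$. For small $\lambda$ we have $|\lambda_i-\lambda|\le\theta$. Since $2^k=128m$, the lemma gives
\[
\|y_i-\Gamma(s_i)\|\le C\lambda^{32m}.
\]
The points $s_i$ and $s'$ lie in $[0,2\lambda^{1/l}]$, and $\Gamma$ is analytic near $0$. With exact data, the interpolation error at $s'$ would be at most $C\lambda^{6m/l}\le C\lambda^6$. Distinct nodes are at least $c\lambda^{2+1/l}$ apart, so the Lagrange basis polynomials at $s'$ are at most $C\lambda^{-12m}$. Hence $\|w-\Gamma(s')\|\le C\lambda^6$. As $\Gamma(s')$ is a critical point of $F_{\lambda^2}$ with positive definite Hessian, $w$ passes the test.

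\textbf{[Step 4.]} \emph{The total count.}

Let $\lambda_*<1/2$ be a threshold below which Steps 1--3 hold. It does not depend on the starting point. The stages that start above $\lambda_*$ cost $\cO(\lambda_*^{-3/2})$ iterations altogether. Every later stage squares $\lambda$. Summing over the powers of two $m<2q$, its cost is at most
\[
\sum_m\big(6m(7+\log_2m)+m\big)\le4q(49+6\log_2q)\le200\,q\log_2(2q).
\]
A $\lambda$-certified point has $\|\grad f(x)\|\le C\lambda$ and $\Hess f(x)\succeq-C\lambda I$. By \eqref{eq:near} it is within $C\lambda^{1/q}$ of $x^*=\Gamma(0)$, which is an exact second-order stationary point by continuity. It suffices to reach $\lambda\le(\epsilon/C)^q$, and this takes at most $\log_2\log_2(1/\epsilon)+C$ squarings.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
There are $\tau\in(0,1)$, depending only on $\cM$, and a random entire function $f$ on $\R^n$ with the following property. Let any randomized algorithm query $f$, $\nabla f$ and $\nabla^2f$ at points $x_0,x_1,\dots\in\cM$. With probability at least $0.9$,
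\[
\|\grad f(x_k)\|>\tau^{10^k}\quad\text{for all }k .
\]
In particular, reaching $\|\grad f\|\le\epsilon$ then takes at least $\log_{10}\log(1/\epsilon)-\cO(1)$ queries.
\end{theorem}

\begin{proof}
Let $f(x)=\sum_\alpha\zeta_\alpha x^\alpha/\sqrt{\alpha!}$, with independent standard Gaussian coefficients. It is entire almost surely. For a polynomial $Q=\sum_\alpha Q_\alpha x^\alpha$ put $\|Q\|^2=\sum_\alpha\alpha!\,Q_\alpha^2$. Fix the random seed of the algorithm, and put $\epsilon_k=\tau^{10^k}$ with $\tau\le1/2$.

Condition on the answers at $x_0,\dots,x_{k-1}$. They determine $x_k$, and they fix finitely many linear functionals of $\zeta$. Choose a unit vector $v\in\cT_{x_k}\cM$ and let
\[
Q(x)=\langle v,x-x_k\rangle\prod_{j<k}\|x-x_j\|^4 .
\]
All those functionals vanish on $Q$. So the component of $f$ along $Q/\|Q\|$ is still a standard Gaussian, independent of the rest. Hence $\partial_vf(x_k)$ is conditionally Gaussian, with standard deviation at least
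\[
\frac{|\partial_vQ(x_k)|}{\|Q\|}\ge\frac{\prod_{j<k}\|x_k-x_j\|^4}{C^{k+1}\sqrt{(4k+1)!}} .
\]
Let $A_k$ be the event that $\|x_k-x_j\|\ge\epsilon_j^2$ for all $j<k$ and that $\|\grad f(x_k)\|\le\epsilon_k$. Since $\prod_{j<k}\epsilon_j^8\ge\epsilon_k^{8/9}$,
\[
\Pr[A_k]\le C^{k+1}\sqrt{(4k+1)!}\;\epsilon_k^{1/9}.
\]
The sum over $k$ tends to $0$ with $\tau$. So for small $\tau$, with probability at least $0.9$, no $A_k$ occurs and $\grad f$ is $\frac1{2\tau}$-Lipschitz on $\cM$.

On this event we argue by induction on $k$. If $\|x_k-x_j\|<\epsilon_j^2$ for some $j<k$, then $\|\grad f(x_k)\|>\epsilon_j-\epsilon_j^2/(2\tau)\ge\epsilon_j/2\ge\epsilon_k$. Otherwise the bound holds because $A_k$ does not occur.
\end{proof}

\section{Products of Stiefel Manifolds}\label{sec:stiefel}

Let $\cM$ be a product of Stiefel manifolds, up to scaling. It is defined by $n-d$ quadratic equations $g_i=0$ with independent gradients, and $\Pi$ is computed by polar decompositions. Both theorems of the preceding section apply to every semialgebraic objective with a Lipschitz Hessian. This covers the low-rank max-cut and max-orthogonal-cut problems studied in \cite{ZZ}, at every rank. It also covers sparse PCA with a $C^2$ spline penalty. For polynomials, the coefficient of $\log\log(1/\epsilon)$ is bounded independently of the instance.

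\begin{proposition}
If $f$ is a polynomial of degree $D$, then Theorem~\ref{thm:fast}(b) holds with $q\le2^{n-d}\max\{D-1,2\}^n$.
\end{proposition}

\begin{proof}
Take a branch $\Gamma(\lambda^{1/q})$ of index $q$. The point $\Gamma(s)$ and its multipliers $\nu_i(s)$ are analytic in $s$ near $0$, and they solve
\[
\nabla f+s^qa=\sum_i\nu_i\nabla g_i,\qquad g_1=\dots=g_{n-d}=0 .
\]
The Jacobian determinant of this system is analytic in $s$. It is nonzero for small $s>0$, hence for all small complex $s\ne0$. Since $q$ is minimal, the $q$ points $\Gamma(e^{2\pi\mathrm ij/q}s)$, $0\le j<q$, are distinct for small $s\ne0$. They give $q$ nonsingular solutions of one polynomial system, and B\'ezout's theorem gives the bound.
\end{proof}

The unmodified method of \cite{ZZ} satisfies neither of our bounds, even on the unit circle. Take $f=(1-\pi_1)^D$ with $D\ge2$. At a small angle $\vartheta>0$, the gradient has order $\vartheta^{2D-1}$ and the Hessian is positive. By \eqref{eq:opt} below, $\frac\sigma2\|\xi\|^2\le\|\grad f\|$, so a step has length $\cO(\vartheta^{D-1/2})$. Passing from $2\vartheta$ to $\vartheta$ thus takes $\Omega(\vartheta^{3/2-D})$ steps. From a fixed small starting angle, the method needs $\Omega(\epsilon^{-(2D-3)/(4D-2)})$ iterations. This is $\Omega(\epsilon^{-1/6})$ already for a quadratic objective.

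\section{Conclusion}\label{sec:end}

On a fixed compact manifold, cubic steps with extrapolation reach second-order stationarity in $\cO(\epsilon^{-\delta})$ iterations for smooth objectives and for definable ones with Lipschitz Hessians. For subanalytic objectives the count is $\cO(\log\log(1/\epsilon))$, and this order is optimal. These are statements about the dependence on $\epsilon$; we make no claim about practical speed. In particular, our interpolation nodes are closely spaced and would require high precision. It remains open whether a numerically stable variant has the same rates, and whether cubic steps can achieve the doubly logarithmic bound uniformly over a subanalytic family.

\begin{thebibliography}{99}

\bibitem{ABBC} {\sc N.~Agarwal, N.~Boumal, B.~Bullins, and C.~Cartis}, {\em Adaptive regularization with cubics on manifolds}, Mathematical Programming, 188 (2021).

\bibitem{AG} {\sc E.~L. Allgower and K.~Georg}, {\em Numerical Continuation Methods: An Introduction}, Springer, 1990.

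\bibitem{BWW} {\sc R.~Brent, S.~Winograd, and P.~Wolfe}, {\em Optimal iterative processes for root-finding}, Numerische Mathematik, 20 (1973).

\bibitem{Can} {\sc J.~Canny}, {\em The Complexity of Robot Motion Planning}, MIT Press, 1988.

\bibitem{DGSZ} {\sc C.~Daskalakis, N.~Golowich, S.~Skoulakis, and M.~Zampetakis}, {\em STay-ON-the-Ridge: Guaranteed convergence to local minimax equilibrium in nonconvex-nonconcave games}, in Conference on Learning Theory, 2023.

\bibitem{DDJ} {\sc D.~Davis, D.~Drusvyatskiy, and L.~Jiang}, {\em Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth}, preprint, 2024.

\bibitem{Det} {\em Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle}, arXiv:2612.44190.

\bibitem{vdD86} {\sc L.~van den Dries}, {\em A generalization of the Tarski--Seidenberg theorem, and some nondefinability results}, Bulletin of the AMS, 15 (1986).

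\bibitem{vdD} {\sc L.~van den Dries}, {\em Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{DM} {\sc L.~van den Dries and C.~Miller}, {\em Geometric categories and o-minimal structures}, Duke Mathematical Journal, 84 (1996).

\bibitem{GL} {\sc D.~H. Gutman and G.~Lobo}, {\em An invitation to higher-order Riemannian optimization: Optimal and implementable methods}, arXiv:2601.22126.

\bibitem{HZ} {\sc C.~He and S.~Zhang}, {\em Proximal point Newton methods for nonconvex optimization}, arXiv:2610.36256.

\bibitem{LVZ} {\sc A.~Leykin, J.~Verschelde, and A.~Zhao}, {\em Newton's method with deflation for isolated singularities of polynomial systems}, Theoretical Computer Science, 359 (2006).

\bibitem{MSW} {\sc A.~P. Morgan, A.~J. Sommese, and C.~W. Wampler}, {\em A power series method for computing singular solutions to nonlinear analytic systems}, Numerische Mathematik, 63 (1992).

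\bibitem{NP} {\sc Yu.~Nesterov and B.~T. Polyak}, {\em Cubic regularization of Newton method and its global performance}, Mathematical Programming, 108 (2006).

\bibitem{Ran} {\em Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle}, arXiv:2612.46252.

\bibitem{RB} {\sc Q.~Rebjock and N.~Boumal}, {\em Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions}, arXiv:2303.00096.

\bibitem{Ren} {\sc J.~Renegar}, {\em On the computational complexity of approximating solutions for real algebraic formulae}, SIAM Journal on Computing, 21 (1992).

\bibitem{Yom} {\sc Y.~Yomdin}, {\em The geometry of critical and near-critical values of differentiable mappings}, Mathematische Annalen, 264 (1983).

\bibitem{YC} {\sc Y.~Yomdin and G.~Comte}, {\em Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Mathematics 1834, Springer, 2004.

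\bibitem{ZZ} {\sc J.~Zhang and S.~Zhang}, {\em A cubic regularized Newton's method over Riemannian manifolds}, arXiv:1805.05565.

\bibitem{ZSS} {\sc H.~Zhou, M.~Sugiyama, and T.~Suzuki}, {\em Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds}, arXiv:2610.02791.

\bibitem{ZWL} {\sc Y.~Zhou, Z.~Wang, and Y.~Liang}, {\em Convergence of cubic regularization for nonconvex optimization under K\L\ property}, in Advances in Neural Information Processing Systems, 2018.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:step}}

We follow \cite{ZZ}. Put $g=\grad F(x)$ and $H=\Hess F(x)$. The optimality conditions of the subproblem \cite{NP} are
\begin{equation}\label{eq:opt}
\big(H+\tfrac\sigma2\|\xi\|I\big)\xi=-g,\qquad H+\tfrac\sigma2\|\xi\|I\succeq0 .
\end{equation}
They give the last assertion at once. For $\sigma\ge1$ they also give
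\[
\|\xi\|\le C/\sqrt\sigma,\qquad\|g\|\le C\sqrt\sigma\|\xi\|,\qquad
\langle g,\xi\rangle+\tfrac12\langle H\xi,\xi\rangle\le-\tfrac\sigma4\|\xi\|^3,
\]
with $C$ independent of $\sigma$. For large $\sigma$, the step lies in a fixed ball on which $\Retr(x,\cdot)$ is a uniformly bi-Lipschitz chart. This bounds $\|x^+-x\|$. The Hessian bound follows from \eqref{eq:opt} and the Lipschitz continuity of the least eigenvalue.

On this ball the pullback $\hat F=F\circ\Retr(x,\cdot)$ has a uniformly Lipschitz Hessian. Moreover, $\nabla\hat F(0)=g$ and $\|\nabla^2\hat F(0)-H\|\le C\|g\|$. Taylor's formula yields
\[
F(x^+)\le F(x)-\big(\tfrac\sigma4-C\sqrt\sigma\big)\|\xi\|^3,\qquad\|\nabla\hat F(\xi)\|\le C\sigma\|\xi\|^2 .
\]
These give the two remaining bounds when $\sigma$ is large. \qed

\section{Proof of Lemma \ref{lem:sard}}

(a) For each value $v$ in the set, select $u(v)\in U$ with $\phi(u(v))=v$ and $\|\nabla\phi(u(v))\|\le\eta$, definably in all the parameters. By Proposition~\ref{prop:tame}(b), the set of values consists of boundedly many points and of boundedly many intervals on which $u$ is $C^1$ with monotone coordinates. On such an interval, $1=\langle\nabla\phi(u),u'\rangle\le\eta\|u'\|$. Since $\int\|u'\|\le2d$, the interval has length at most $2d\eta$.

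(b) We may assume that $\alpha:=\eta/\lambda\le1$. Let $S$ be the set of $b\in[-2,2]^d$ for which $\nabla\phi(u)=-\lambda b$ has a solution where the least singular value of $\nabla^2\phi(u)$ is below $\eta$. Call $b$ regular if the Hessian is nonsingular at every solution. The solutions are then isolated, hence finite in number. Almost every $b$ is regular, by Sard's theorem for $C^1$ maps between spaces of equal dimension.

For a regular $b\in S$ there are a solution $u$ and a coordinate vector $e_i$ with
\begin{equation}\label{eq:speed}
\lambda\|\nabla^2\phi(u)^{-1}e_i\|\ge1/(\sqrt d\,\alpha).
\end{equation}
Let $b$ run over the regular points of a line parallel to $e_i$. Outside finitely many points, the solutions form boundedly many branches with monotone coordinates, whose total length is at most $C$. The speed of a branch is the left side of \eqref{eq:speed}. So \eqref{eq:speed} holds on a part of the line of measure at most $C\alpha$. By Fubini's theorem, $S$ has volume at most $C\alpha$.

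The set in (b) is contained in $S+[-\alpha,\alpha]^d$. Form this sum one coordinate at a time. The intermediate sets lie in $[-3,3]^d$ and belong to definable families, so they meet each coordinate line in boundedly many intervals. Each of the $d$ enlargements therefore adds volume at most $C\alpha$. \qed

\section{Proof of Lemma \ref{lem:track}}

The constants $c\le1/4$ and $C$ below do not depend on $C_2$, which is chosen last and large. Fix $s\in\mathcal I$ with $|s-t|\le\theta$. By (i) and (iii),
\[
\|\grad G_s(y)\|+\|\nabla\phi_s(u)\|\le C\theta,\qquad\Hess G_s(y)\succeq-C\sqrt\theta\,I .
\]

\textbf{[Step 1.]} \emph{The branch.} Since $C\theta<\eta$, condition (ii) gives $\|\nabla^2\phi_s(u)^{-1}\|\le1/\eta$. Let $D\subset U$ be the closed ball with center $u$ and radius $\eta'=c\eta$. For small $c$, the map
\[
v\mapsto v-\nabla^2\phi_s(u)^{-1}\nabla\phi_s(v)
\]
is a $\frac12$-contraction on $D$. It moves $u$ by at most $C\theta/\eta\le\eta'/4$. So $D$ contains exactly one critical point $u_s$. This point satisfies $\|u_s-u\|\le\eta'/2$, and
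\begin{equation}\label{eq:error}
\|v-u_s\|\le2\|\nabla\phi_s(v)\|/\eta\qquad\text{for all }v\in D .
\end{equation}
Let $\gamma$ be the branch through $u_t$. As $s$ varies, $\gamma(s)$ cannot cross the outer half of $D$, which contains no critical point. Hence $\gamma(s)=u_s$.

\textbf{[Step 2.]} \emph{The iterates.} If $c$ is small enough, (i), (ii) and the comparison of margins give $\mu_{G_s}\ge\eta'$ on $\varphi(D)$. The set $\varphi(D)$ contains every point of $\cM$ within $\eta'$ of $y$. Put
\[
y_k=\CN^k_{G_s}(y),\qquad\beta_k=C_1\|\grad G_s(y_k)\|/\eta'^2 .
\]
Suppose that $y_k\in\varphi(D)$, $\beta_k\le1/2$ and $\Hess G_s(y_k)\succ-\eta'I$. The gradient at $y_k$ is smaller than $\eta'$, so the margin forces $\Hess G_s(y_k)\succeq\eta'I$. Lemma~\ref{lem:step} then gives
\[
\beta_{k+1}\le\beta_k^2,\qquad\|y_{k+1}-y_k\|\le\eta'\beta_k,\qquad\Hess G_s(y_{k+1})\succeq-\eta'\beta_kI .
\]
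For large $C_2$, the three suppositions hold at $k=0$, with $\beta_0\le\beta$. Since $\sum_k\beta^{2^k}<1$, they hold for all $k$ by induction. Thus $\|\grad G_s(y_k)\|\le\eta^2\beta^{2^k}$. Writing $y_k=\varphi(v)$, we obtain $\|\nabla\phi_s(v)\|\le2\eta^2\beta^{2^k}+\omega$, and \eqref{eq:error} completes the proof. \qed

\end{document}
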